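# THE KAC WALK AND FAST JOHNSON–LINDENSTRAUSS TRANSFORMS IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fast transform can reproduce the joint distribution of a random projection on an entire subspace. Fix $A\ge1$ and $\gamma>0$, and let $d$ be large. After $O(d\log d)$ steps, the Kac walk on $SO(d)$ cannot be told from a uniform rotation, with advantage above $d^{-A}$, by $d^{1-\gamma}$ adaptive linear measurements. Hence, when $kr\le d^{1-\gamma}$, its first $k$ rows act on any $r$-dimensional subspace as the original Johnson–Lindenstrauss projection does, up to $d^{-A}$ in total variation. For every $N$ we also construct a random $k\times d$ matrix, $k\le d$, that is applied in $(d+N)\log^{O(1)}d$ real operations and passes for Gaussian under $N$ measurements. A Gaussian sketch of rank-$r$ data can thus be simulated in time $(d+kr)\log^{O(1)}d$ per vector. This is optimal for linear circuits up to the logarithms, whereas simulation with no error needs $\Omega(d\min\{k,r\})$ operations.

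**Key words.** dimension reduction, random matrices, Kac walk, total variation

## 1. Introduction.

A random projection has two virtues. It nearly preserves distances, and its output has a known distribution. Let $G$ be a $k\times d$ matrix of independent standard normals and $X$ a $d\times r$ data matrix. Then the rows of $GX$ are independent samples of $N(0,X^TX)$. Exact error laws for sketched regression rest on this fact, and so do proofs of privacy [5].

Multiplying by $G$ costs $kd$ operations per vector. Fast transforms avoid this cost and keep the first virtue. We ask whether they can keep the second. We want a fast random matrix $\Phi$, drawn without knowledge of the data, for which

$$\sup_{X\in\mathbb R^{d\times r}} d_{TV}(\Phi X,\,GX)\tag{1}$$

is small. Every probability statement about the Gaussian sketch then holds for the fast one, up to that error and with no further analysis. The same question can be asked with $k$ rows of a uniform rotation in place of $G$.

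Reading the input takes $d$ operations, and a parameter count shows that order $kr$ are needed as well. We prove that these two obstacles determine the cost up to polylogarithmic factors.

### 1.1. History of fast random projections.

Johnson and Lindenstrauss [13] projected onto a uniformly random subspace. Ailon and Chazelle [1] obtained the same distortion faster by preconditioning a sparse projection with a randomized Fourier transform. They also proposed a second transform: run the Kac walk and keep $k$ coordinates. They asked how many steps it needs to match the guarantee of the original projection. Later work extended the range of the first approach [2, 15], and Jain, Pillai, Sah, Sawhney, and Smith [12] essentially proved the conjectured bound for the second. All these results concern distortion.

Less is known about distributions. Pillai and Smith proved that one column of the Kac walk mixes in total variation in $\Theta(d\log d)$ steps [19], and the whole matrix in $O(d^2\log d)$ steps [20]. Pillai, Smith, and Vaikuntanathan [21] proved that $r$ columns mix in Wasserstein distance in $dr\log^{O(1)}d$ steps. They also showed that polynomials of degree $\ell$ fail to distinguish the walk from a uniform rotation after $d\ell^2\log^{O(1)}d$ steps. Their motivation was a conjecture of Vaikuntanathan and Zamir [24] that $d\log^{O(1)}d$ steps fool all efficient algorithms.

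Problem (1) was studied by Kapralov, Potluru, and Woodruff [14]. They hash the input to roughly $r^2\sqrt k$ coordinates and then apply a dense Gaussian matrix. For constant error this takes time $d+r^2k^{3/2}$ per vector, up to logarithmic factors. Dereziński [6] gave fast sketches that are close in total variation to sub-Gaussian, rather than Gaussian, designs.

### 1.2. Linear measurements.

A *measurement* of a matrix $\Phi$ returns the real number $\langle M,\Phi\rangle=\operatorname{tr}(M^T\Phi)$ for a chosen matrix $M$. We consider measurable algorithms that make $N$ measurements, each depending on the earlier answers, and then accept or reject. Their precision and running time are unlimited. Two random matrices are *$(N,\delta)$-indistinguishable* if the acceptance probabilities of every such algorithm differ by at most $\delta$. The sketch $\Phi X$ consists of $kr$ measurements.

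We prove three results. In the first two, $A\ge1$ and $\gamma>0$ are fixed and $d$ is large.

- The Kac walk is $(d^{1-\gamma},d^{-A})$-indistinguishable from a uniform rotation after $O(d\log d)$ steps (section 3). So the transform proposed in [1], unmodified, gives the images of $n$ points the same joint law as the projection of [13], up to $d^{-A}$, whenever $kn\le d^{1-\gamma}$.
- For every $N$ and $k\le d$, a $k\times d$ matrix that is applied in $(d+N)\log^{O(1)}d$ operations is $(N,d^{-A})$-indistinguishable from $G$ (section 4). This makes (1) at most $d^{-A}$ in time $(d+kr)\log^{O(1)}d$. For example, at $k=r=\sqrt d$ the time is nearly linear, while [14] does not improve on the dense cost $d^{3/2}$.
- For $r\le d$, a linear circuit needs $\Omega(d+kr)$ gates to make (1) at most $1/2$, and $\Omega(d\min\{k,r\})$ gates to make it zero (section 4.3).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_A$ depends only on $A$. Throughout, $d$ is large in terms of $A$. We write $X\approx X'$ if $d_{TV}(X,X')\le d^{-A}$. Since $A$ is arbitrary, polynomially many such errors may be added at the price of a larger $C_A$.

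## 2. The Kac walk.

Let $R_e(\theta)$ rotate the pair of coordinates $e$ by the angle $\theta$. The Kac walk is

$$Q_T=R_{e_T}(\theta_T)\cdots R_{e_1}(\theta_1),$$

where the pairs and angles are independent and uniform. It is applied to a vector in $O(T)$ operations.

A random matrix in $SO(d)$ is an *$L$-design* if every polynomial of degree at most $L$ in its entries has exactly the same expectation as under the Haar (uniform) measure. This property survives mixtures and multiplication by an independent element of $SO(d)$. We call a random matrix *$L$-good* if it is a product $UR_\theta V$ of three independent factors:

- $U$ and $V$ are $L$-designs.
- $R_\theta$ rotates the pair $(2j-1,2j)$ by $\theta_j$ for $j=1,\dots,L$, with independent uniform angles.

The designs will supply the correct moments, and the free angles will supply a smooth density.

Here is why the walk is nearly $L$-good. Its angles conceal random signed permutations. A traceless tensor of order $\ell$ that is invariant under these lives mostly on index tuples with few distinct values. An uncertainty principle prevents a tensor and its image under the walk from both having this form. Consequently the errors in the moments decay quickly with the degree, and a slight reweighting removes them.

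**LEMMA 1 (the Kac lemma).** *Let $1\le L\le d/\log^{20}d$ and $T\ge C_A\,d\log^2d/\log(d/L)$. Then the law of $Q_T$ is within $d^{-A}$, in total variation, of a mixture of laws of $L$-good matrices.*

*Remark.* The lemma does not say that $Q_T$ itself has the right moments. Its corner entry equals $1$ with probability at least $(1-2/d)^T$, and this rare event spoils the high moments.

*Proof.* Put $T_0=\lceil C_A d\log d\rceil$, and call an independent copy of $Q_{T_0}$ a *segment*. The letter $\Sigma$ denotes an independent uniform signed permutation matrix of determinant $1$. The letter $D$ denotes an independent uniform diagonal sign matrix of determinant $1$.

**Hidden symmetries.** The ideas behind the next two lemmas come from [12]. We give proofs of the forms that we need.

**LEMMA 2.** *If $Q,Q'$ are segments, then $Q'Q\approx Q'\Sigma Q$.*

*Proof.* Let $g_t=R_{e_t}(m_t\pi/2)$, where the $m_t$ are random integers independent of $Q$. Put $S_t=g_1\cdots g_t$. Then

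$$S_tQ_t=\big[S_{t-1}R_{e_t}(\theta_t+m_t\pi/2)S_{t-1}^{-1}\big]\,S_{t-1}Q_{t-1}.$$

Given the past, the bracket is a uniform Kac step. So $S_{T_0}Q$ has the same law as $Q$.

First take the $m_t$ independent and uniform in $\{0,2\}$. With probability at least $1-d^{-A}$ the pairs $e_t$ form a connected graph, and then $S_{T_0}$ is conditionally distributed as $D$. Thus $Q\approx DQ$. The law of a segment is invariant under transposition, so also $Q'\approx Q'D$.

Next take the $m_t$ independent and uniform in $\{0,1\}$. The permutation underlying $S_{T_0}$ is $\prod_t\tau_t^{m_t}$, where $\tau_t$ transposes $e_t$. Let $\rho$ be an irreducible unitary representation of the symmetric group, of dimension $n_\rho$. Then $P_t=(I+\rho(\tau_t))/2$ is an orthogonal projection, and its mean is a scalar $\lambda_\rho I$. Hence $\mathbf E|P_1\cdots P_{T_0}|^2=n_\rho\lambda_\rho^{T_0}$. By Plancherel's formula, the law of the permutation given the pairs has expected $\chi^2$-distance from uniform equal to

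$$\sum_{\rho\ne1}n_\rho^2\lambda_\rho^{T_0}.$$

Diaconis and Shahshahani [7] showed that the eigenvalues $\beta_\rho$ of the random transposition shuffle satisfy $\sum_{\rho\neq1}n_\rho^2|\beta_\rho|^{t}\le d^{-A}$ for $t\ge C_Ad\log d$. We have $\lambda_\rho\le(1+\beta_\rho)/2\le\max\{3/4,|\beta_\rho|^{1/3}\}$ and $\sum n_\rho^2=d!$. So the displayed sum is at most $d^{-2A}$ when $C_A$ is large.

Finally, $Q'Q\approx Q'DS_{T_0}Q$, and $DS_{T_0}$ is uniform given its underlying permutation. ∎

**LEMMA 3.** *With probability at least $1-d^{-A}$, a product $W$ of two segments satisfies*

$$\|W_{I,J}\|\le\sqrt{s/d}\,\log^3d\qquad\text{for all } s\le d\text{ and all index sets with } |I|,|J|\le s.\tag{2}$$

*Proof.* Two copies $x,y$ of the walk on the sphere can be coupled so that $\mathbf E\sum_i(x_i^2-y_i^2)^2\le2(1-\frac1{2d})^{T_0}$ after $T_0$ steps [19]. Take $y$ stationary. It follows that, with probability at least $1-d^{-A}$, all entries of a segment are at most $\kappa=C_A\sqrt{(\log d)/d}$ in absolute value.

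By Lemma 2 we may take $W=Q'D\Sigma Q$. Fix $Q'$ and $\Sigma Q$ with entries so bounded. Replace the diagonal of $D$ by independent signs $\epsilon_i$; this costs a factor of 2 in the failure probability. Let $x_i\in\mathbb R^{2d}$ be the $i$th column of $Q'$ followed by the $i$th row of $\Sigma Q$. Then $\|\sum x_ix_i^T\|\le2$, and $W$ is a block of $\sum\epsilon_ix_ix_i^T$.

Let $Z_s$ be the largest norm of a principal submatrix of $\sum\epsilon_ix_ix_i^T$ of order $2s$. For $d$ vectors in $\mathbb R^{2d}$ with entries bounded by $\kappa$, the main lemma of Rudelson and Vershynin [22] (see also [11, Lemma 12.36]) gives

$$\mathbf E Z_s\le C\kappa\sqrt s\,\log^2d\;\Big\|\sum x_ix_i^T\Big\|^{1/2}.$$

As a function of the signs, $Z_s$ is convex and $2\kappa\sqrt s$-Lipschitz. By Talagrand's inequality [16], it exceeds $C\kappa\sqrt s\log^2d$ with probability at most $Ce^{-c\log^4d}$. A union bound over $s$ finishes the proof. ∎

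**An uncertainty principle for tensors.** A tensor in $(\mathbb R^d)^{\otimes\ell}$ is *traceless* if contracting any two of its positions gives zero. The traceless tensors form an $SO(d)$-invariant subspace. Let $P=\mathbf E\,\Sigma^{\otimes\ell}$, which is an orthogonal projection. We sort index tuples by their pattern of coincidences, as in the analysis of unitary designs built from permutations [18].

**LEMMA 4.** *If $W\in SO(d)$ satisfies (2) and $1\le\ell\le d/\log^{19}d$, then the norm of $PW^{\otimes\ell}P$ on traceless tensors is at most $(\ell\log^{19}d/d)^{\ell/48}$.*

*Proof.* Let $F$ be a traceless unit tensor with $PF=F$. Each index tuple misses some coordinate, so $F$ is invariant under signed permutations of either determinant. Its entry at a tuple is therefore a number $t(\pi)$ that depends only on the partition $\pi$ of the $\ell$ positions by equal indices. This number vanishes unless all blocks of $\pi$ have even size, and we consider only such partitions. If $\pi$ has $q$ blocks, its weight is

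$$w(\pi)=d(d-1)\cdots(d-q+1)\,t(\pi)^2 .$$

The weights sum to 1. Let $p_z$ be the total weight of partitions with exactly $z$ blocks of size two.

Suppose that $\pi$ consists of a block $\{a,b\}$ and $q$ other blocks $B$. Let $\pi_B$ be obtained by merging $\{a,b\}$ into $B$. Contracting positions $a$ and $b$ gives $(d-q)t(\pi)=-\sum_Bt(\pi_B)$. By Cauchy–Schwarz and $\sum_B|B|\le\ell$,

$$w(\pi)\le\frac{2\ell}{d}\sum_B\frac{w(\pi_B)}{|B|}.$$

Sum this over all $\pi$ counted by $p_z$ and over all $z$ choices of $\{a,b\}$. A partition on the right has $z-1$ or $z-2$ blocks of size two. Each of its blocks of size $m\ge4$ contributes at most $\binom m2/(m-2)\le m$ to its coefficient. Therefore

$$zp_z\le\frac{2\ell^2}{d}\,(p_{z-1}+p_{z-2}).$$

Put $u=48\ell/d<1$. For $z>\ell/12$ we get $p_z\le u\max\{p_{z-1},p_{z-2}\}$. By induction, $p_z\le u^{(z-\ell/12)/2}$ for all $z$.

A partition with $z\le\ell/6$ has at most $z+(\ell-2z)/4\le\ell/3$ blocks. So we can write

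$$F=\sum_{|I|\le\ell/3}F_I+F_{\rm rest},\qquad |F_{\rm rest}|^2\le\ell u^{\ell/24},$$

where $F_I$ is the restriction of $F$ to tuples whose set of indices is $I$. There are at most $(3ed/\ell)^{\ell/3}$ sets $I$, and this number bounds $(\sum_I|F_I|)^2$.

Let $F'$ be a second such tensor. Then $|\langle F_I,W^{\otimes\ell}F'_J\rangle|\le\|W_{I,J}\|^\ell|F_I||F'_J|$. Hence

$$|\langle F,W^{\otimes\ell}F'\rangle|\le2\sqrt\ell\,u^{\ell/48}+\Big(\frac{3ed}{\ell}\Big)^{\ell/3}\Big(\frac{\ell\log^6d}{d}\Big)^{\ell/2}.$$

The last term equals $(9e^2\ell\log^{18}d/d)^{\ell/6}$. For large $d$, each of the two terms is at most half of the claimed bound. ∎

**Reweighting.** Fix $W_1,\dots,W_m\in SO(d)$ satisfying (2), with $m=\lceil C_A\log d/\log(d/L)\rceil$. Let $\mu$ be the law of

$$U=\Sigma_0W_1\Sigma_1\cdots W_m\Sigma_m .$$

Then $\mathbf EU^{\otimes\ell}=\prod_i(PW_i^{\otimes\ell}P)$. Our bound on $L$ implies $2L\log^{19}d/d\le(L/d)^{1/21}$. By Lemma 4, $\mathbf EU^{\otimes\ell}$ has norm at most $d^{-(A+3)\ell}$ on traceless tensors for $1\le\ell\le2L$.

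We now turn $\mu$ into an exact design. The passage from approximate to exact uniformity appears in Alon and Lovett [3], and Du, Cheng, and Ma [8] carry it out for unitary designs by reweighting. Our errors are only polynomially small in low degrees, so we use a norm that treats each degree separately.

For an irreducible unitary representation $\pi$ of $SO(d)$, let $n_\pi$ be its dimension. Let $\deg\pi$ be the least $\ell$ such that $\pi$ occurs in $(\mathbb C^d)^{\otimes\ell}$. At that order $\pi$ occurs among the traceless tensors, because their orthogonal complement is spanned by equivariant images of tensors of order $\ell-2$. The polynomials of degree at most $L$ on $SO(d)$ are spanned by the matrix coefficients of the $\pi$ with $\deg\pi\le L$.

For $f(U)=\sum_\pi n_\pi\operatorname{tr}(f_\pi\pi(U))$, define $\|f\|_*=\sum_\pi n_\pi\|f_\pi\|_{\rm trace}$. This is the norm of the Fourier algebra [10], and it satisfies

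$$\sup|f|\le\|f\|_*,\qquad\|ff'\|_*\le\|f\|_*\|f'\|_* .$$

Let $\Pi$ be the orthogonal projection in $L^2(SO(d))$ onto polynomials of degree at most $L$. It does not increase $\|\cdot\|_*$.

Consider the real function

$$g(U)=\sum_{1\le\deg\pi\le2L}n_\pi\operatorname{tr}\big((\mathbf E_\mu\pi)^*\,\pi(U)\big).$$

By Schur orthogonality, $\int f\,d\mu=\int f(1+g)\,dU$ for all $f$ of degree at most $2L$. The dimensions of the representations of degree $\ell$ sum to at most $d^\ell$. Therefore

$$\|g\|_*\le\sum_{\ell\ge1}d^{2\ell}d^{-(A+3)\ell}\le2d^{-A-1}.$$

By the contraction principle, the equation $h=1-\Pi(gh)$ has a real solution of degree at most $L$, with $\sup|h-1|\le4d^{-A-1}$. For $f$ of degree at most $L$,

$$\int fh\,d\mu=\int f\,(h+gh)\,dU=\int f\,(h+\Pi(gh))\,dU=\int f\,dU .$$

So $h\mu$ is a probability measure within $d^{-A}$ of $\mu$, and it is the law of an $L$-design.

**Counting the steps.** By Lemma 2, a product of $2(m+1)$ segments is $\approx Q'\Sigma_0W_1\cdots W_m\Sigma_mQ$, where each $W_i$ is a product of two segments. Condition on the segments, apply Lemma 3, and reweight. This shows that any walk of at least $2(m+1)T_0$ steps is within $d^{-A}$ of an $L$-design.

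Split $Q_T$ into two such walks with $\lfloor d/8\rfloor$ steps between them. Call a middle step *fresh* if its pair is disjoint from the pairs of all earlier middle steps. Given the past, each middle step is fresh with probability at least $1/2$. So there are at least $L$ fresh steps with probability at least $1-e^{-cd}$.

A fresh step commutes with the earlier middle steps, so the first $L$ fresh steps can be performed first. Their product is conjugate to $R_\theta$ by a signed permutation of determinant 1. Replace the two outer walks by independent designs. Condition on the middle pairs and on the other middle angles, and absorb the fixed factors into the designs. The result is $L$-good. This proves the Kac lemma. ∎

## 3. Measuring the Kac walk.

Equal moments do not imply closeness in total variation, since a design can have finite support. We close this gap in two parts. Part I uses the free angles to discard the high frequencies in the Fourier inversion formula. Part II reduces adaptive algorithms to fixed measurements. Both are stated so as to serve section 4 as well.

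Given $1\le N\le d^2$, put $K=\lceil N\log^{42}d/d\rceil$. Let $L$ be the largest multiple of 4 not exceeding $\sqrt{dN/K}\,\log d$. Then

$$K\le d^2,\qquad\sqrt d\le L\le d/\log^{20}d,\qquad\Delta\stackrel{\rm def}=KL^2/d\ge\tfrac12N\log^2d .\tag{3}$$

In particular $LK\ge\Delta$, and a factor $d^{CN}$ is absorbed by $e^{-c\Delta}$.

We use concentration of measure in the following form [16, 17]. A $1$-Lipschitz function $F$ of a Gaussian matrix satisfies $\|F-\mathbf EF\|_p\le C\sqrt p$ for $p\ge2$. So does a $\sqrt d$-Lipschitz function of a Haar matrix. If $F\ge0$, then $\mathbf EF$ may be replaced by $(\mathbf EF^2)^{1/2}$.

### 3.1. Part I: Smoothing by the free angles.

**LEMMA 5.** *Let $U$ be an $L$-design and $s\le L$. Let $\Lambda_1,\dots,\Lambda_s$ be linear maps from $\mathbb R^{d\times d}$ to Euclidean spaces, each of Hilbert–Schmidt norm 1, with $\sum_j|\Lambda_jX|^2\le|X|^2$ for all $X$. With probability at least $1-Ce^{-cs}$, at least $cs$ indices satisfy $d|\Lambda_jU|^2>1/2$.*

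*Proof.* Fix a set $J$ of at least $s/2$ indices, and put $F^2=d\sum_{j\in J}|\Lambda_jU|^2$. The function $F$ is $\sqrt d$-Lipschitz, and $\mathbf EF^2=|J|$ under Haar measure. Concentration gives $\|F^2/|J|-1\|_q\le1/4$ for $q=2\lfloor cs\rfloor$, which we may assume is positive.

This inequality concerns a polynomial of degree $2q\le L$, so it holds for $U$ too. Hence $\mathbf{Pr}[F^2\le|J|/2]\le2^{-q}$.

If fewer than $c's$ indices satisfy the conclusion, this event occurs for the set $J$ of the remaining indices. There are at most $(e/c')^{c's}$ such sets. For small $c'$, a union bound proves the lemma. ∎

Let $Q=UR_\theta V$ be $L$-good and fix a matrix $M\neq0$. Write $u_p$ for the columns of $U$ and $v_p$ for the rows of $V$, and put $w_p=M^Tu_p$. Expanding $\operatorname{tr}(R_\theta VM^TU)$ gives

$$\langle M,Q\rangle=a_0+\sum_{j=1}^L(a_j\cos\theta_j+a'_j\sin\theta_j),\qquad a_j=\langle v_{2j-1},w_{2j-1}\rangle+\langle v_{2j},w_{2j}\rangle\quad(j\ge1).\tag{4}$$

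The coefficients do not depend on the angles and are linear in $M$. Also $|a_j|\le2|M|$ for $j\ge1$.

Apply Lemma 5 to $\Lambda_jU=w_{2j}/|M|$. It gives $cL$ indices with $|w_{2j}|^2\ge|M|^2/(2d)$. Now fix $U$. For these indices the functionals

$$V\mapsto a_j/(|w_{2j-1}|^2+|w_{2j}|^2)^{1/2}$$

are orthonormal, so Lemma 5 applies again. We conclude that, with probability at least $1-e^{-cL}$,

$$|a_j|\ge|M|/(2d)\quad\text{for at least } cL\text{ indices } j\ge1.\tag{5}$$

Next let $Q_i=U_iR_{\theta^i}V_i$ be $L$-good and let $\Gamma_i$ be random $d\times d$ matrices, for $i=1,\dots,K$. Assume that all of them are independent and that, whenever $|M|=1$,

$$\mathbf{Pr}[\|\Gamma_i\|>d^2]\le e^{-d^4/4},\qquad\mathbf{Pr}[\,|M\Gamma_i^T|^2<d/2\,]\le2^{-L/2}.\tag{6}$$

Fix orthonormal matrices $M_1,\dots,M_N$, and define

$$\Phi=K^{-1/2}\sum_{i=1}^KQ_i\Gamma_i,\qquad Y=(\langle M_a,\Phi\rangle)_{a\le N},\qquad M(\xi)=\sum_a\xi_aM_a .$$

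Call an event *angle-free* if it depends only on the $U_i$, $V_i$, and $\Gamma_i$. For a small absolute constant $c_0$, to be chosen below, put

$$b=\sqrt{c_0LK/3},\qquad\Omega=\{\xi\in\mathbb R^N:\ |\xi_1|\le b,\ |(\xi_2,\dots,\xi_N)|\le b\}.$$

**LEMMA 6.** *For every angle-free event $\mathcal A$, the law of $Y$ dominates a measure with a continuous density $p$ such that, uniformly in $y$,*

$$(2\pi)^Np(y)=\int_\Omega\mathbf E\big[1_{\mathcal A}\,e^{i\xi\cdot(Y-y)}\big]\,d\xi+O(e^{-c\Delta}).$$

*Proof.* Fix a unit vector $\xi$. Since $\langle M,Q_i\Gamma_i\rangle=\langle M\Gamma_i^T,Q_i\rangle$, we may apply (4) and (5) to $M(\xi)\Gamma_i^T$. By (6), with probability at least $1-e^{-cL}$, summand $i$ has $cL$ coefficients with $|a_j|\ge1/(3\sqrt d)$. The probability that this fails for more than $K/2$ summands is at most $2^Ke^{-cLK/2}$.

Take a $d^{-3}$-net of the unit sphere with at most $(3d^3)^N$ points. Let $\mathcal G$ be the event that all $\|\Gamma_i\|\le d^2$ and that at least $K/2$ summands succeed at every net point. It is angle-free, and $\mathbf{Pr}[\mathcal G^c]\le e^{-cLK}$ by (3) and (6).

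On $\mathcal G$, moving $\xi$ by $d^{-3}$ changes a coefficient $a_j$ by at most $2/d$. So every unit $\xi$ has, in all, $cLK$ coefficients with $|a_j|\ge1/(4\sqrt d)$.

Averaging $e^{it(a\cos\theta+a'\sin\theta)}$ over $\theta$ gives the Bessel function $J_0(t\sqrt{a^2+a'^2})$, and $|J_0(x)|\le(1+cx^2)^{-1/4}$. The angles are independent. Hence, on $\mathcal G$ and for all $\xi\in\mathbb R^N$,

$$|\mathbf E_\theta\,e^{i\xi\cdot Y}|\le H(\xi)\stackrel{\rm def}=\Big(1+\frac{c|\xi|^2}{Kd}\Big)^{-cLK}.\tag{7}$$

Outside $\Omega$ we have $|\xi|>b$, so $H^{1/2}\le e^{-c\Delta}$. Everywhere we have $H^{1/2}\le\prod_a(1+c\xi_a^2/(Kd))^{-1}$, and the integral of this product is $(CKd)^{N/2}$. Therefore

$$\int_{\Omega^c}H\le e^{-c\Delta}.\tag{8}$$

The law of $Y$ restricted to $\mathcal A\cap\mathcal G$ thus has an integrable Fourier transform and a continuous density $p$. In the inversion formula, discard $\Omega^c$ by (8). Then drop the indicator of $\mathcal G$, at a cost of at most $(2b)^Ne^{-cLK}$. ∎

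### 3.2. Part II: Adaptive measurements.

The next lemma is a continuous form of a familiar argument in cryptography: a pointwise lower bound on the probabilities of transcripts survives adaptivity.

**LEMMA 7.** *Let $\sigma$ be a finite signed Borel measure on $\mathbb R^{d\times d}$ whose image under every linear map to $\mathbb R^N$ is nonnegative. Then the set of matrices accepted by a deterministic algorithm with $N$ measurements has nonnegative $\sigma$-measure.*

*Proof.* We use induction on $N$. For $N=0$ the set is empty or everything, and the claim holds.

For $N\geq1$, let $\nu$ be the image of the variation measure of $\sigma$ under the first measurement. Disintegrate $\sigma=\int\sigma_y\,d\nu(y)$ along that measurement. Fix a linear map $\Lambda$ to $\mathbb R^{N-1}$ and a continuous $f\ge0$ of compact support. The hypothesis gives $\int_E\sigma_y(f\circ\Lambda)\,d\nu(y)\ge0$ for every Borel set $E$. So $\sigma_y(f\circ\Lambda)\ge0$ for almost every $y$.

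One null set of $y$ serves for countable dense families of $\Lambda$ and $f$. By dominated convergence it serves for all of them. Thus almost every $\sigma_y$ satisfies the hypothesis with $N-1$. Apply the induction hypothesis to the rest of the algorithm and integrate over $y$. ∎

It suffices to check the hypothesis for $N$ orthonormal measurements, because every linear map to $\mathbb R^N$ factors through such a family. Randomized algorithms are handled by fixing their coins.

### 3.3. Comparison with Haar measure.

Let $N\le d/\log^{42}d$, so that $K=1$, and take $\Gamma_1=\sqrt d\,I$. Let $\varphi$ be the characteristic function of $Y$ for an $L$-good matrix $Q$. Let $\varphi_0$ be the same for a Haar matrix $O$, which is itself $L$-good with Haar factors $U$ and $V$.

The moments of $\xi\cdot Y$ in the two cases agree up to order $L$. By concentration, the $L$th moment is at most $(C|\xi|\sqrt L)^L$. For small $c_0$, Taylor's theorem gives

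$$|\varphi(\xi)-\varphi_0(\xi)|\le2(C|\xi|\sqrt L)^L/L!\le e^{-L}\qquad(\xi\in\Omega).\tag{9}$$

We also need a crude bound at very high frequencies:

$$|\varphi_0(\xi)|\le|\xi|^{-L/8}\qquad(|\xi|\ge d^5).\tag{10}$$

To prove it, put $t=|\xi|$ and use (4) with $M=M(\xi)/t$. The average over the angles has modulus at most $\min\{1,\prod_{j\le L}C(t\sqrt d\,|a_j|)^{-1/2}\}$.

Fix $U$ and expose the rows of $V$ in order. Let $w'_j$ be the component of $w_{2j}$ orthogonal to $v_1,\dots,v_{2j-1}$. Given those rows, $a_j$ has density at most $C\sqrt d/|w'_j|$. So the $j$th factor has conditional mean at most $C(t|w'_j|)^{-1/2}$.

The vector $w'_j$ is the projection of $w_{2j}$ onto a random subspace of dimension at least $d/2$. Hence $|w'_j|<t^{-1/2}|w_{2j}|$ with probability at most $(Ct^{-1/2})^{d/2}$. Therefore

$$|\varphi_0(\xi)|\le L(Ct^{-1/2})^{d/2}+(Ct^{-1/4})^L\;\mathbf E\prod_{j\le L}|w_{2j}|^{-1/2}.$$

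If $x$ is a top left singular vector of $M$, then $|w_p|\ge d^{-1/2}|\langle x,u_p\rangle|$. The numbers $\langle x,u_p\rangle$ are the coordinates of a uniform unit vector. Write that vector as $g/|g|$ with $g$ Gaussian. Independence of length and direction, followed by Jensen's inequality, gives

$$\mathbf E\prod_{j\le L}|\langle x,u_{2j}\rangle|^{-1/2}=\frac{(\mathbf E|g_1|^{-1/2})^L}{\mathbf E|g|^{-L/2}}\le(Cd^{1/4})^L .$$

So the second term in the bound on $|\varphi_0(\xi)|$ is at most $(Cd^{1/2}t^{-1/4})^L$, and (10) follows.

For $|\xi|\le d^5$ we use $|\varphi_0|\le H+e^{-cL}$, which follows from (7). With (8) and (10), this gives $\int_{\Omega^c}|\varphi_0|\le e^{-c\Delta}$. So in the Haar case $Y$ has a density $p_0$. By (9) and Lemma 6, with $\mathcal A$ the sure event, the law of $Y$ for $Q$ dominates a density $p\ge p_0-e^{-c\Delta}$.

The density $p_0$ vanishes outside the ball $|y|\le d$. On that ball, the density of $N(0,d^2I_N)$ is at least $d^{-2N}$. Let $G$ be a $d\times d$ Gaussian matrix. By (3), the signed measure

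$$\sigma=\operatorname{law}(\sqrt d\,Q)-\operatorname{law}(\sqrt d\,O)+d^{-A}\operatorname{law}(d\,G)$$

satisfies the hypothesis of Lemma 7. Applying that lemma to an algorithm and to its complement shows that $Q$ and $O$ are $(N,d^{-A})$-indistinguishable. The same holds for mixtures. Since $\log(d/L)\ge\frac13\log(d/N)$, the Kac lemma gives our first result.

**THEOREM 1.** *Fix $A\ge1$ and let $d$ be large in terms of $A$. If $1\le N\le d/\log^{42}d$ and*

$$T\ge C_A\,\frac{d\log^2d}{\log(d/N)},$$

*then the Kac walk $Q_T$ is $(N,d^{-A})$-indistinguishable from a Haar matrix in $SO(d)$. In particular, for fixed $\gamma>0$, $O(d\log d)$ steps suffice when $N\le d^{1-\gamma}$.*

The last bound has the right order for this accuracy. If $T<\frac A3d\log d$, the corner entry of $Q_T$ equals 1 with probability greater than $d^{-A}$.

## 4. Gaussian matrices under any number of measurements.

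For larger $N$ we use the fact that a normalized sum of independent Gaussian matrices is Gaussian. We may assume $N\le d^2$, since $d^2$ measurements reveal the whole matrix. With $K$ and $L$ as in (3), define

$$\Phi=K^{-1/2}\sum_{i=1}^K\Psi_i,\qquad\Psi_i=Q_iB_iQ'_i .$$

All factors are independent:

- $Q_i$ and $Q'_i$ are Kac walks of the length given by Lemma 1.
- $B_i$ is upper bidiagonal, with independent chi-distributed entries $\chi_d,\dots,\chi_1$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ above it.

For a $k\times d$ transform, keep the first $k$ rows. It is enough to analyze the square matrix.

By Lemma 1, at a cost of $2Kd^{-A}$ in total variation, we may take all the walks to be $L$-good. The singular values of $B_i$ have the same law as those of a $d\times d$ Gaussian matrix $G$ [9]. So multiplying $B_i$ on both sides by independent Haar matrices from $O(d)$ gives the law of $G$. The Haar measures of $O(d)$ and $SO(d)$ have the same moments of degree less than $d$, since such a monomial misses a row. Hence *$\Psi_i$ has the moments of $G$ up to degree $L$.*

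We check (6) for $\Gamma_i=B_iQ'_i$. The first bound holds because $|B_i|^2$ is chi-squared with $d^2$ degrees of freedom. For the second, note that $|M\Gamma_i^T|=|M\Psi_i^T|$. The function $|MG^T|$ is 1-Lipschitz in $G$ and has mean square $d$. Concentration and moment matching give $\||M\Psi_i^T|^2/d-1\|_{L/2}\le1/4$, and Markov's inequality completes the check.

One difficulty remains. The moments control the characteristic function only to within about $e^{-L}$. Typical values of the density are exponentially small in $N$, and $N$ may far exceed $L$. We therefore use the classical saddle-point method, for which a small relative error is enough.

Let $\nu_1$ and $\nu_2$ be the densities of $N(0,I_N)$ and $N(0,2I_N)$. Fix $N$ orthonormal measurements and a point $y$ with $|y|^2\le N\log^{3/2}d$. After an orthogonal change of basis among the measurements, $y=(\eta,0,\dots,0)$ with $0\le\eta\le b$.

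### 4.1. One summand.

Finitely many moments do not control a Laplace transform, so we truncate. Let $\mathcal A_i$ be the angle-free event that

$$\max_{\theta^i}|\langle M_1,\Psi_i\rangle|\le17\sqrt L .$$

By (4), $\langle M_1,\Psi_i\rangle$ is a constant plus $L$ cosines with independent uniform phases. With probability at least $3^{-L}$ over the angles, every cosine has the sign of the constant and at least half of its full amplitude. So the $L$th moment of the maximum is at most

$$6^L\,\mathbf E\langle M_1,\Psi_i\rangle^L\le(6\sqrt L)^L .$$

Hence $\mathbf{Pr}[\mathcal A_i^c]\le e^{-L}$.

**LEMMA 8.** *Let $c_0$ be small enough. Let $\zeta\in\mathbb C\times\mathbb R^{N-1}$ satisfy $|\zeta|^2\le c_0L$, and write $\zeta\cdot\zeta=\sum\zeta_a^2$. For each summand $\Psi=\Psi_j$,*

$$\mathbf E\big[1_{\mathcal A_j}\,e^{i\langle M(\zeta),\Psi\rangle}\big]=(1+O(e^{-L/4}))\,e^{-\zeta\cdot\zeta/2}.$$

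*Proof.* Put $w=i\langle M(\zeta),\Psi\rangle$ and $w_0=i\langle M(\zeta),G\rangle$, so that $\mathbf Ee^{w_0}=e^{-\zeta\cdot\zeta/2}$. Let $q=L/2$, which is even. Let $f$ be the Taylor polynomial of $\exp$ of degree $q-1$. Then

$$|e^w-f(w)|\le e^{|\operatorname{Re}w|}\,|w|^q/q! .$$

Each of $f(w)$, $|f(w)|^2$, and $|w|^q$ is a polynomial of degree at most $L$ in $\Psi$, so it has its Gaussian expectation. In particular,

$$\mathbf E|w|^q/q!\le(C\sqrt{c_0})^q,\qquad\mathbf E|f(w)|^2\le\mathbf Ee^{2|w_0|}\le4e^{Cc_0L}.$$

We make three replacements:

1. On $\mathcal A_j$ we have $|\operatorname{Re}w|\le17\sqrt{c_0}L$. So replacing $e^w$ by $f(w)$ costs at most $e^{17\sqrt{c_0}L}(C\sqrt{c_0})^q$.
2. By Cauchy–Schwarz, dropping $1_{\mathcal A_j}$ costs at most $2e^{-L/2}e^{Cc_0L}$.
3. By Cauchy–Schwarz again, replacing $\mathbf Ef(w)=\mathbf Ef(w_0)$ by $\mathbf Ee^{w_0}$ costs at most $2e^{Cc_0L}(C\sqrt{c_0})^q$.

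For small $c_0$ the total is at most $e^{-L/3}$. Since $|e^{-\zeta\cdot\zeta/2}|\ge e^{-c_0L/2}$, the lemma follows. ∎

### 4.2. Shifting the contour.

Let $\mathcal A=\bigcap_j\mathcal A_j$ and $\varphi(\zeta)=\mathbf E[1_{\mathcal A}e^{i\zeta\cdot Y}]$. This function is entire in $\zeta_1$, because $Y_1$ is bounded on $\mathcal A$. The summands are independent, so Lemma 8 at $\zeta/\sqrt K$ gives

$$\varphi(\zeta)=(1+O(Ke^{-L/4}))\,e^{-\zeta\cdot\zeta/2}\qquad(\zeta\in\mathbb C\times\mathbb R^{N-1},\ |\zeta|^2\le3b^2).$$

Lemma 6 requires the integral of $\varphi(\xi)e^{-i\eta\xi_1}$ over $\Omega$. Move the first variable from $[-b,b]$ to $[-b,b]-i\eta$. On the two vertical sides the integrand has modulus at most $2e^{-b^2/2}$. At the shifted point $(\xi_1-i\eta,\xi_2,\dots,\xi_N)$ it equals

$$(1+O(Ke^{-L/4}))\,e^{-\eta^2/2}\,e^{-|\xi|^2/2}.$$

The main term is now positive, so the relative error survives integration. The standard Gaussian measure of $\Omega^c$ is at most $2^{N/2}e^{-b^2/4}$. Hence the density from Lemma 6 satisfies

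$$p(y)=(1+O(Ke^{-L/4}))\,\nu_1(y)+O(e^{-c\Delta})>(1-d^{-A})\,\nu_1(y).$$

The last step uses (3) and $\nu_1(y)\ge\exp(-CN\log^{3/2}d)$.

The function $p$ depends on the chosen point $y$. It is continuous, however, so the law of $Y$ dominates $(1-d^{-A})\nu_1$ on a neighborhood of $y$. Finitely many such neighborhoods cover the ball $|y|^2\le N\log^{3/2}d$, so the domination holds on the whole ball. Outside the ball,

$$\nu_1(y)/\nu_2(y)=2^{N/2}e^{-|y|^2/4}\le d^{-A}.$$

Therefore

$$\sigma=\operatorname{law}(\Phi)-(1-d^{-A})\operatorname{law}(G)+d^{-A}\operatorname{law}(\sqrt2\,G)$$

satisfies the hypothesis of Lemma 7. Every algorithm with $N$ measurements has advantage at most $2d^{-A}$.

Applying $\Phi$ takes $2K$ Kac walks and $O(Kd)$ further operations. After increasing $A$ to absorb the errors, we have proved the following.

**THEOREM 2.** *Fix $A\ge1$ and let $d$ be large in terms of $A$. For all $k\le d$ and $N\ge1$, the $k\times d$ matrix $\Phi$ above is $(N,d^{-A})$-indistinguishable from a matrix of independent standard normals. It is applied to a vector in*

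$$O(d\log^2d+N\log^{44}d)$$

*real arithmetic operations, and in $O(d\log d)$ operations if $N\le d^{1-\gamma}$ for a fixed $\gamma>0$. With $N=kr$, the quantity (1) is at most $d^{-A}$.*

### 4.3. Lower bounds.

Suppose that every outcome of a random $k\times d$ matrix $\Phi$ is computed by a linear circuit with at most $s$ gates. Each gate forms a linear combination of two earlier values, with arbitrary real coefficients. There are finitely many circuit graphs, each with at most $2s$ coefficients. So any $N>2s$ measurements of $\Phi$ take values in a fixed Lebesgue null set. In particular, any $N>2s$ entries of $\Phi$ are at total variation distance 1 from Gaussian entries.

If an input feeds no gate, its column has only the entries 0 and 1. When single entries are within $1/2$ of Gaussian, each input must therefore feed a gate with probability at least $1/2$. This gives $2s\ge d/2$.

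Finally, suppose that (1) is zero. Let $M$ be supported on the first $m=\min\{k,r\}$ rows. Then $\langle M,\Phi\rangle$ is a linear function of $\Phi X$, where the columns of $X$ include these rows of $M$. So it has the same law as $\langle M,G\rangle$. By the Cramér–Wold theorem, the first $m$ rows of $\Phi$ are exactly Gaussian. Hence $2s\ge md$.

**THEOREM 3.** *Let $\Phi$ be as above, and let $1\le r\le d$ and $1\le N\le kd$.*

1. *If $\Phi$ is $(N,1/2)$-indistinguishable from $G$, then $s\ge\max\{d/4,N/2\}$.*
2. *If (1) is at most $1/2$, then $s\ge\max\{d/4,kr/2\}$.*
3. *If (1) is zero, then $s\ge d\min\{k,r\}/2$.*

## 5. Concluding remarks.

**Applications.** Sarlós [23] used fast projections for least-squares regression. With $r-1$ regressors, the sketched problem is a function of $\Phi X$, where $X$ holds the regressors and the response. By Theorem 2, its solution and its singular values have their Gaussian-sketch laws up to $d^{-A}$, for every data set. Confidence regions derived for Gaussian sketches keep their coverage to the same accuracy. Likewise, if releasing $GX$ is $(\varepsilon,\delta)$-differentially private on some class of inputs, as in [5], then releasing $\Phi X$ is $(\varepsilon,\delta+(1+e^\varepsilon)d^{-A})$-differentially private there. Theorem 3 shows that the small error is essential: for $r\ge k$, a perfect simulation costs as much as dense multiplication.

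**Logarithmic factors.** We have not optimized the exponents, and the bounds as proved are asymptotic rather than practical. We do not know whether $O(d\log d+N)$ operations suffice in Theorem 2.

**The Kac walk beyond $d$ measurements.** Theorem 1 proves the indistinguishability conjectured in [24] for a restricted class of tests: those that see at most $d/\log^{42}d$ linear measurements, however long they compute. (Related constructions of pseudorandom fast matrices appear in [4].) For larger $N$ we needed sums of walks. The measurements of a Haar matrix can have a singular law once $N\ge d$, and our use of Fourier inversion then breaks down.

**QUESTION 4.** *For every $N\le d^2$, is the Kac walk $(N,1/4)$-indistinguishable from a Haar matrix after $(d+N)\log^{O(1)}d$ steps?*

Theorem 1 and [20] answer this at the two ends of the range.
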